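# Exponential Convergence of the Hu–Zhang Neural Network on Convex Quadratic Programs With or Without Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The recurrent neural network of Hu and Zhang is known to converge on a convex quadratic program that has a solution, provided the initial state satisfies the box constraints. We remove both assumptions and obtain a rate. On every convex quadratic program with linear and box constraints, whether degenerate, infeasible or unbounded, every trajectory converges exponentially to a half-line traversed at constant velocity. This velocity is zero exactly when the program has a solution, and otherwise it certifies infeasibility or unboundedness. The exponent depends only on the matrices of the program. The exponential phase starts after a delay at most proportional to the initial distance from the set of such half-lines, with a factor that depends on the data. A polyhedral criterion decides, for each program, whether the delay can be dropped or its linear order is attained. The results also cover Gao's network. They hold although the flow need not be nonexpansive in any norm.

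**Keywords:** Recurrent neural network, Quadratic programming, Linear programming, Exponential convergence, Infeasibility, Error bound.

## 1 Introduction

This paper concerns the convex quadratic programming (QP) problem

$$\begin{array}{ll}\text{minimize} & f(x)=\tfrac12x^TQx+p^Tx\\ \text{subject to} & Ax=b,\ \ Cx\le d,\ \ x\in X.\end{array}\tag{1}$$

Here $Q\in\mathbb R^{n\times n}$ is symmetric and positive semidefinite, $A\in\mathbb R^{r\times n}$, $C\in\mathbb R^{m\times n}$, and $X$ is a nonempty closed box, possibly unbounded. Linear programming (LP) is the case $Q=0$. We do not assume that (1) is feasible or bounded below.

By rewiring the networks of Gao [2] and Xia [3], Hu and Zhang [1] obtained the following model with state $u=(x,y,z)$:

$$\frac{du}{dt}=-\lambda F(u),\qquad F(u)=\begin{pmatrix}2(x-\tilde x)\\ y-\tilde y\\ 2(A\tilde x-b)\end{pmatrix},\tag{2}$$

where $\lambda>0$, $\tilde y=(y+Cx-d)^+$ and $\tilde x=\mathcal P_X(x-Qx-p-C^T\tilde y+A^Tz)$. Their main result [1, Theorem 2] states that if (1) has a solution and $x(0)\in X$, then the network is Lyapunov stable and converges to a Karush–Kuhn–Tucker (KKT) point. It gives no rate, and it does not say what the circuit does when its inputs describe a problem without a solution. The same rewiring idea is applied to variational inequalities in [4].

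Rates are known for related continuous-time models on solvable problems. The results of [5, 6] require a strictly convex quadratic or a strongly convex objective. Ozaslan, Patrinos and Jovanović [7] allow degenerate polyhedral problems. For a proximal augmented Lagrangian flow with a small dual gain, they prove exponential decay after a time that depends on the initial distance. Centorrino et al. [8] prove that the error first decreases linearly and then exponentially, provided the flow is nonexpansive in some norm and has a locally exponentially stable equilibrium. For LP they assume a Hurwitz Jacobian at the equilibrium.

Problems without solutions have mainly been studied for iterative methods. Chiche and Gilbert [9] showed that the augmented Lagrangian algorithm, which solves a subproblem at each step, converges linearly on the closest feasible QP. Certificates can be read from the iterates of the alternating direction method of multipliers [10] and of the primal-dual hybrid gradient method [11]. For LP, the latter iterates approach a ray, eventually at a linear rate under a nondegeneracy condition [11]. Finite identification without that condition was proved recently [12]. The analyses of these splitting methods rest on nonexpansiveness, as do the results of Kohlberg [13] and Lins [14] on invariant half-lines of piecewise affine maps. In continuous time, Langlois, Onwunta and Darbon [15] solve the gradient inclusion of a feasible QP exactly and detect unboundedness. Their velocity is defined by a nonnegative least-squares problem.

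We determine the long-time behavior of (2) for all data in (1) and all initial states. Take $\lambda=1$. We construct a vector $v$ and a nonempty polyhedron $\Omega$ such that every trajectory satisfies, for some $\bar u$,

$$\|u(t)-\bar u-tv\|\le\kappa R\,e^{-\gamma(t-cR)^+},\qquad R=\operatorname{dist}(u(0),\Omega).\tag{3}$$

The constants $\kappa$ and $\gamma>0$ depend only on $Q,A,C$, while $c$ may depend on all the data (Theorem 2). If (1) has a solution, then $v=0$ and $\Omega$ is the KKT set. Otherwise $v$ certifies infeasibility or unboundedness (Theorem 1). Theorem 3 characterizes the problems on which a delay proportional to $R$ really occurs.

Even for solvable problems, (3) gives a bound of the type in [8] without uniqueness, nondegeneracy or nonexpansiveness. The last point matters, because (2) can fail to be nonexpansive in every norm (Example 2). The proof compares the trajectory with a *moving* reference point and keeps a complementarity term that is discarded in [1]. The Lyapunov function is that of [1, 2], and the use of a least shift of the data is in the spirit of [9–11].

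We write $\mathcal P_S$, $N_S$, $\operatorname{rec}S$ and $S^\circ$ for the projection onto $S$ and its normal, recession and polar cones. Norms are Euclidean unless stated otherwise, and $\|x\|_Q^2=x^TQx$. The letter $\kappa$ denotes a constant $\ge1$ that depends only on $Q,A,C$ and may change from line to line. A subscript fixes its value. We set $\lambda=1$ throughout; in general, replace $t$ by $\lambda t$.

## 2 Formulation of the Model

It is convenient to let some rows of $C$ represent equations. Let $Y\subset\mathbb R^m$ be a product of copies of $[0,\infty)$ and $\mathbb R$. Read $Cx\le d$ as $Cx-d\in Y^\circ$, and put $\tilde y=\mathcal P_Y(y+Cx-d)$ in (2). All results below hold for every such $Y$.

The choice $Y=\mathbb R^m_+$ is the network of [1]. Gao's network [2] for (1) has $A^T(z-Ax+b)$ in place of $A^Tz$, and $\dot z=b-Ax$. It is obtained by appending the rows of $-A$ and $-b$ to $C$ and $d$, taking $Y=\mathbb R^m_+\times\mathbb R^r$, and leaving the third block empty.

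The map $F$ is $\kappa$-Lipschitz, so trajectories are unique and exist for all time. Put

$$K=X\times Y\times\mathbb R^r,\qquad M=\begin{pmatrix}Q&C^T&-A^T\\-C&0&0\\A&0&0\end{pmatrix},\qquad q=\begin{pmatrix}p\\d\\-b\end{pmatrix}.$$

Then $K$ is a box, $u^TMu=\|x\|_Q^2$, and the equilibria form the KKT set

$$\Omega^*=\{u:F(u)=0\}=\{u\in K:-(Mu+q)\in N_K(u)\}.\tag{4}$$

Since the constraints are polyhedral, the $x$-components of the points of $\Omega^*$ are exactly the solutions of (1).

We shall often use the following fact: if $\nu\in N_K(a)$, $a'\in K$ and $\nu^T(a'-a)=0$, then $\nu\in N_K(a')$. The next lemma is the classical description of the solution set of a monotone affine problem (cf. [16]).

**Lemma 1.** *Let $\hat u\in\Omega^*$ and $\hat\nu=-(M\hat u+q)$. Then $\Omega^*$ is the polyhedron*

$$\{u\in K:\ Qx=Q\hat x,\quad u_i=\hat u_i\text{ whenever }\hat\nu_i\ne0,\quad -(Mu+q)\in N_K(\hat u)\}.\tag{5}$$

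*Proof.* For $u\in K$ and $\nu=-(Mu+q)$ we have

$$(u-\hat u)^T\nu+\sum_i|\hat\nu_i|\,|u_i-\hat u_i|+\|x-\hat x\|_Q^2=0,$$

because the middle term equals $(\hat u-u)^T\hat\nu$. If $u\in\Omega^*$, all three terms are nonnegative. They therefore vanish, and $u$ belongs to (5). If $u$ belongs to (5), the last two terms vanish, and hence so does the first. Then $\nu\in N_K(\hat u)$ implies $\nu\in N_K(u)$. ∎

We now construct the limiting velocity. Let

$$W=\{w\in\operatorname{rec}X:\ Qw=0,\ Aw=0,\ Cw\in Y^\circ\},\qquad \xi=\mathcal P_W(-p).$$

Since $W$ is a closed convex cone, $(p+\xi)^T\xi=0$ and $(p+\xi)^Tw\ge0$ for all $w\in W$.

Next consider the pairs $(\eta,\zeta)$ for which the set

$$S=\{x\in X:\ Cx-d-\eta\in Y^\circ,\ Ax=b-\zeta\}$$

is nonempty. These pairs form a nonempty polyhedron. From now on $(\eta,\zeta)$ is the unique one that minimizes $\|\eta\|^2+2\|\zeta\|^2$, and $S$ is the corresponding set.

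For a given $x$, the shortest $\eta'$ with $Cx-d-\eta'\in Y^\circ$ is $\mathcal P_Y(Cx-d)$. Hence $S$ is the set of minimizers over $X$ of the constraint violation

$$\tfrac12\|\mathcal P_Y(Cx-d)\|^2+\|Ax-b\|^2,$$

and $\mathcal P_Y(Cx-d)=\eta$ on $S$. Thus every $\check x\in S$ satisfies

$$\eta\in Y,\qquad \eta^T(C\check x-d-\eta)=0,\qquad g:=2A^T\zeta-C^T\eta\in N_X(\check x),\tag{6}$$

where the last relation is the first-order optimality condition. Define

$$v=(2\xi,\ \eta,\ 2\zeta),\qquad \Omega=\{u:-F(u)=v\}.\tag{7}$$

**Theorem 1.** *For arbitrary data in (1), the following hold.*

1. *$\Omega$ is a nonempty polyhedron and $v\in\operatorname{rec}\Omega$. Hence $u^*+tv$, $t\ge0$, is a trajectory of (2) for every $u^*\in\Omega$.*
2. *Problem (1) is feasible if and only if $(\eta,\zeta)=0$. A nonzero pair is a certificate of infeasibility, since $\eta\in Y$ and*
$$\eta^T(Cx-d)+2\zeta^T(b-Ax)\ge\|\eta\|^2+2\|\zeta\|^2\qquad\forall x\in X.$$
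3. *If $\xi=0$, the $x$-components of the points of $\Omega$ are exactly the minimizers of $f$ on $S$. If $\xi\ne0$, then $x+t\xi\in S$ and $f(x+t\xi)=f(x)-t\|\xi\|^2$ for all $x\in S$ and $t\ge0$.*

*In particular, $v=0$ if and only if (1) has a solution, and then $\Omega=\Omega^*$.*

*Proof.* 1) Consider the *shifted problem* with the same matrices and with

$$p'=p+\xi,\qquad b'=b-\zeta,\qquad d'=d+\eta,\qquad X'=X-\xi\supset X.$$

Primes will refer to this problem. Put $e=(0,\eta,0)$. At the point $u+e$, its activations are $\tilde y'=\tilde y$ and $\tilde x'=\tilde x-\xi$, where $\tilde y$ and $\tilde x$ are evaluated at $u$. Since $A\xi=0$, it follows that

$$F(u)+v=F'(u+e),\qquad \Omega=(\Omega^*)'-e.\tag{8}$$

A finite convex function attains its infimum on a nonempty polyhedron if it is constant along every common direction of recession [17, Theorem 27.3]. The shifted feasible set contains $S$. A common direction of recession $w$ of this set and the shifted objective satisfies $w\in W$ and $p'^Tw\le0$. Hence $p'^Tw=0$, and the objective is constant along $w$. So $(\Omega^*)'$ is nonempty, and it is a polyhedron by Lemma 1.

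Take $u^*\in(\Omega^*)'$ and $\check x\in S$. Write $\nu^*=-(Mu^*+q')=(\nu_x^*,\nu_y^*,0)$, so that $\nu_x^*\in N_{X'}(x^*)$ and $\nu_y^*=Cx^*-d'\in Y^\circ$.

By (6), $g^T\xi\le0$. Also $g^T\xi=-\eta^TC\xi\ge0$. Hence $g^T\xi=0$, and $g^Tx\le g^T\check x$ for all $x\in X'$. On the other hand, $Ax^*=A\check x$ and (6) give

$$g^T(x^*-\check x)=-\eta^T\nu_y^*\ge0.$$

Therefore $g\in N_{X'}(x^*)$ and $\eta^T\nu_y^*=0$.

Next, $\xi\in\operatorname{rec}X'$ gives $\xi^T\nu_x^*\le0$. The relations $Q\xi=0$, $A\xi=0$ and $p'^T\xi=0$ give $\xi^T\nu_x^*=-y^{*T}C\xi\ge0$. So both quantities vanish, and $C\xi\in N_Y(y^*)$.

We have shown that

$$-Mv=(g,\,2C\xi,\,0)\in N_{K'}(u^*),\qquad v^T\nu^*=0.$$

Moreover, $v\in\operatorname{rec}K'$ and $v^TMv=0$. For $t\ge0$, the vector $\nu^*-tMv$ thus lies in $N_{K'}(u^*)$ and is orthogonal to $v$. It therefore lies in $N_{K'}(u^*+tv)$, which means that $u^*+tv\in(\Omega^*)'$.

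2) The equivalence follows from the definition of $(\eta,\zeta)$. By (6), the left side of the inequality equals $\|\eta\|^2+2\|\zeta\|^2-g^T(x-\check x)$, and $g^T(x-\check x)\le0$ on $X$.

3) If $\xi=0$, the shifted problem is the minimization of $f$ on $S$, and (8) applies. The other assertion follows from $\xi\in W$ and $p^T\xi=-\|\xi\|^2$. ∎

## 3 Stability Analysis

By (8), the translate $u(t)+e$ of a trajectory follows the network of a solvable problem, driven by the constant input $v$. We therefore first study

$$\dot u=v-F(u)\tag{9}$$

under the following hypothesis on the data and on $v=(v_x,v_y,v_z)$.

**(H)** $\Omega^*\neq\emptyset$, $v\in\operatorname{rec}\Omega^*$, $Av_x=0$, $v_y\in Y$, $Cv_x\in Y^\circ$, and $y^{*T}Cv_x=0$ for all $u^*\in\Omega^*$.

The proof of Theorem 1 shows that (H) holds for the shifted problem with the vector $v$ in (7). It also holds for any solvable problem with $v=0$.

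Put $D(u)=\operatorname{dist}(u,\Omega^*)$ and $\tilde u=(\tilde x,\tilde y,z)\in K$. Define

$$\nu(u)=\big(x-Qx-p-C^T\tilde y+A^Tz-\tilde x,\ \ y+Cx-d-\tilde y,\ \ 0\big)\in N_K(\tilde u).$$

For $u^*\in\Omega^*$ we have $\nu(u^*)=-(Mu^*+q)$. Since $K$ is a box,

$$\Gamma(u,u^*):=(\tilde u-u^*)^T(\nu(u)-\nu(u^*))=\sum_i|\tilde u_i-u_i^*|\big(|\nu_i(u)|+|\nu_i(u^*)|\big)\ge0.\tag{10}$$

Direct substitution gives

$$M\tilde u+q+\nu(u)=\big((I-Q)(x-\tilde x),\ \ y-\tilde y+C(x-\tilde x),\ \ A\tilde x-b\big),$$

and consequently

$$\|u-\tilde u\|+\|M\tilde u+q+\nu(u)\|\le\kappa\|F(u)\|.\tag{11}$$

We use Hoffman's theorem [18]: if $P=\{u:Bu\le\beta\}$ is nonempty, then $\operatorname{dist}(u,P)\le H\|(Bu-\beta)^+\|$ for all $u$, where $H$ depends only on $B$.

Part 1 of the next lemma is Robinson's local error bound [19]. Part 2 is related to the global bound of Mangasarian and Shiau [20]. What we need from it is that it holds uniformly along a half-line that starts near any prescribed solution.

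**Lemma 2.** *Assume (H). There are $\varepsilon,\delta>0$ and $\Delta\ge0$, depending on the data, with the following properties.*

1. *If $\|F(u)\|<\varepsilon$, then $D(u)\le\kappa\|F(u)\|$.*
2. *For every point $u_0$ there is $u^*\in\Omega^*$ with $\|u_0-u^*\|\le D(u_0)+\Delta$ such that, for all $u$ and all $t\ge0$,*
$$D(u)\le\kappa\big(\|F(u)\|+\|x-x^*\|_Q+\Gamma(u,u^*+tv)/\delta\big).\tag{12}$$

*Proof.* 1) Choosing one affine piece of each scalar activation function defines a polyhedron $P$ on which $F$ is affine. These finitely many polyhedra cover the state space. Their constraint matrices, and the linear parts of $F$ on them, belong to a finite list determined by $Q,A,C$.

If $P$ meets $\Omega^*$, Hoffman's theorem gives $D(u)\le\kappa\|F(u)\|$ on $P$. Otherwise $F(P)$ is a polyhedron that does not contain $0$, so $\|F\|$ has a positive lower bound on $P$. Choose $\varepsilon$ below all these bounds.

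2) Fix $\hat u\in\Omega^*$, put $\hat\nu=\nu(\hat u)$, and let $l_i,h_i$ be the bounds of the box $K$. Let $\delta$ be the smallest positive number among $1$, $|\hat\nu_i|$, $\hat u_i-l_i$ and $h_i-\hat u_i$. We estimate the residuals of the system (5) at $\tilde u\in K$.

First, $\|Q(\tilde x-\hat x)\|\le\kappa(\|F(u)\|+\|x-\hat x\|_Q)$. Second, (10) gives

$$\sum_{i:\,\hat\nu_i\ne0}|\tilde u_i-\hat u_i|\le\Gamma(u,\hat u)/\delta.$$

Third, the cone $N_K(\hat u)$ is defined by $\nu_i\le0$ when $\hat u_i<h_i$ and by $\nu_i\ge0$ when $\hat u_i>l_i$. If $\nu_i(u)>0$ and $\hat u_i<h_i$, then $\tilde u_i=h_i$, so $|\tilde u_i-\hat u_i|\ge\delta$. The same bound holds if $\nu_i(u)<0$ and $\hat u_i>l_i$. By (10) and (11),

$$\operatorname{dist}\big(-(M\tilde u+q),N_K(\hat u)\big)\le\kappa\|F(u)\|+\Gamma(u,\hat u)/\delta.$$

The matrix of the system (5) belongs to a finite list determined by $Q,A,C$. Hoffman's theorem and (11) therefore yield

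$$D(u)\le\kappa\big(\|F(u)\|+\|x-\hat x\|_Q+\Gamma(u,\hat u)/\delta\big).$$

Now let $w\in\operatorname{rec}\Omega^*$. By Lemma 1, $Qw_x=0$, so $w^TMw=0$. Consequently

$$\theta\mapsto\Gamma(u,\hat u+\theta w)=(\tilde u-\hat u-\theta w)^T(\nu(u)-\hat\nu+\theta Mw)$$

is affine on $[0,\infty)$. It is also nonnegative there, so it is nondecreasing. Hence the error bound remains valid, with the same $\kappa$ and $\delta$, when $\hat u$ is replaced by $\hat u+w$.

Finally, write $\Omega^*=\Pi+\operatorname{rec}\Omega^*$ with $\Pi$ a polytope, and put $\Delta=\max_{a\in\Pi}\|a-\hat u\|$. Decompose $\mathcal P_{\Omega^*}(u_0)=a+w$ accordingly, and take $u^*=\hat u+w$. Then $\|u_0-u^*\|\le D(u_0)+\Delta$. Since $w+tv\in\operatorname{rec}\Omega^*$ and $Qv_x=0$, (12) follows. ∎

**Lemma 3.** *Assume (H), and let $u(t)$ solve (9). For $u^*\in\Omega^*$, put $u^*(t)=u^*+tv$ and $R=\|u(0)-u^*\|$. Then*

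1. *$\|u(t)-u^*(t)\|\le\kappa R$ for all $t\ge0$;*
2. *$\displaystyle\int_1^\infty\big(\|u-\tilde u\|^2+\|x-x^*\|_Q^2+\Gamma(u,u^*(t))\big)\,dt\le\kappa R^2$;*
3. *$\displaystyle\int_1^{1+\tau}\|F(u)\|^2\,dt\le\kappa R^2\sqrt\tau$ for all $\tau\ge1$.*

*Proof.* With $s=y+Cx-d$, define the continuously differentiable function

$$V(u,u^*)=\tfrac12\|u-u^*\|^2+\tfrac12\|x-x^*\|_Q^2+\tfrac12\|\tilde y\|^2+\tfrac12\|y^*\|^2-y^{*T}s.$$

For $u^*\in\Omega^*$ this is the Lyapunov function of [1]. Indeed, let $s^*=y^*+Cx^*-d$ and $\chi(s)=\frac12\|\mathcal P_Y(s)\|^2$. Since $\mathcal P_Y(s^*)=y^*$ and $y^{*T}s^*=\|y^*\|^2$, the last three terms of $V$ equal

$$\chi(s)-\chi(s^*)-\nabla\chi(s^*)^T(s-s^*).$$

The function $\chi$ is convex, and its gradient $\mathcal P_Y$ is $1$-Lipschitz. Hence

$$\tfrac12\|u-u^*\|^2\le V(u,u^*)\le\kappa\|u-u^*\|^2,\qquad\|\nabla_uV\|\le\kappa\|u-u^*\|.\tag{13}$$

Using $Ax^*=b$, we compute

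$$\begin{aligned}\nabla_uV^TF(u)={}&2(x-\tilde x)^T\big[(I+Q)(x-x^*)+C^T(\tilde y-y^*)\big]\\&+(y-\tilde y)^T(y+\tilde y-2y^*)+2(z-z^*)^TA(\tilde x-x^*),\\[2pt] \Gamma(u,u^*)={}&(\tilde x-x^*)^T\big[x-\tilde x-Q(x-x^*)+A^T(z-z^*)\big]\\&+(\tilde y-y^*)^T\big[y-\tilde y+C(x-\tilde x)\big].\end{aligned}$$

Subtracting twice the second expression from the first gives the identity

$$\nabla_uV^TF(u)=2\|x-\tilde x\|^2+\|y-\tilde y\|^2+2\|x-x^*\|_Q^2+2\Gamma(u,u^*).\tag{14}$$

It remains to account for the input $v$, which moves both arguments of $V$. Let $\nu_y=s-\tilde y$ be the second block of $\nu(u)$. The derivative of $V$ at $(u,u^*(t))$ in the direction $(v,v)$ equals

$$(\tilde y-y^*(t))^TCv_x-v_y^T\nu_y.$$

The first term is nonpositive by (H). For $t\ge1$ we have $y^*(t)-v_y\in Y$. Since $\nu_y\in Y^\circ$ and $\tilde y^T\nu_y=0$, it follows that

$$-v_y^T\nu_y\le-y^*(t)^T\nu_y=(\tilde y-y^*(t))^T\nu_y\le\Gamma(u,u^*(t)).$$

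So the input uses up at most half of the last term in (14). As $Qv_x=0$, we obtain for $t\ge1$

$$\frac{d}{dt}V(u(t),u^*(t))\le-2\|x-\tilde x\|^2-\|y-\tilde y\|^2-2\|x-x^*\|_Q^2-\Gamma(u,u^*(t)).$$

Both $u(t)$ and $u^*(t)$ solve (9), so Gronwall's inequality gives $\|u(t)-u^*(t)\|\le\kappa R$ on $[0,1]$. Parts 1 and 2 now follow from (13).

For part 3, only the residual $\rho=A\tilde x-b$ is not yet controlled. Put $E(t)=(z-z^*(t))^T(Ax-b)$. Since $Av_x=0$,

$$\dot E=-2\|\rho\|^2-2\big(\rho+z-z^*(t)\big)^TA(x-\tilde x).$$

By part 1 and $F(u^*(t))=0$, we have $|E|\le\kappa R^2$ and $\|\rho\|+\|z-z^*(t)\|\le\kappa R$. Integration, the Cauchy–Schwarz inequality and part 2 give

$$\int_1^{1+\tau}\|\rho\|^2dt\le\kappa R^2+\kappa R\int_1^{1+\tau}\|x-\tilde x\|\,dt\le\kappa R^2\sqrt\tau.$$

Together with part 2, this proves part 3. ∎

**Lemma 4.** *Assume (H). There are $T>0$, depending only on $Q,A,C$, and $c_0>0$, depending on the data, such that every solution of (9) satisfies*

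$$D(u(t))\le\tfrac12D(u(0))\qquad\forall t\ge T+c_0D(u(0)).$$

*Proof.* Apply part 1 of Lemma 3 from the initial time $t_1$, with $u^*=\mathcal P_{\Omega^*}(u(t_1))$. This gives

$$D(u(t))\le\kappa D(u(t_1))\qquad\forall t\ge t_1\ge0.\tag{15}$$

Now let $u^*\in\Omega^*$, $R=\|u(0)-u^*\|$ and $\tau\ge1$. By Lemma 3, the integral of

$$\tau^{-1/2}\|F(u)\|^2+\|x-x^*\|_Q^2+\Gamma(u,u^*(t))$$

over $[1,1+\tau]$ is at most $\kappa R^2$. Hence at some time $t_1\in[1,1+\tau]$,

$$\|F(u)\|+\|x-x^*\|_Q\le\kappa_1R\tau^{-1/4},\qquad\Gamma(u,u^*(t_1))\le\kappa_1R^2/\tau.\tag{16}$$

Write $D_0=D(u(0))$ and $\varepsilon_0=\varepsilon/(2\kappa_1)$.

Suppose first that $D_0\le\varepsilon_0$. Take $u^*=\mathcal P_{\Omega^*}(u(0))$, so that $R=D_0$ and $\|F(u(t_1))\|<\varepsilon$. Part 1 of Lemma 2, together with (15) and (16), gives

$$D(u(t))\le\kappa_2D_0\tau^{-1/4}\qquad\forall t\ge1+\tau.$$

Choosing $\tau=(2\kappa_2)^4$ proves the claim with $T=1+(2\kappa_2)^4$.

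Suppose next that $D_0>\varepsilon_0$. Take $u^*$ from part 2 of Lemma 2 with $u_0=u(0)$. Then $R\le\mu D_0$, where $\mu=1+\Delta/\varepsilon_0$. By (12), (15) and (16),

$$D(u(t))\le\kappa_3D_0\Big(\mu\tau^{-1/4}+\frac{\mu^2D_0}{\delta\tau}\Big)\qquad\forall t\ge1+\tau.$$

Choose $\tau=c_0D_0$ with

$$c_0=\max\big\{(4\kappa_3\mu)^4/\varepsilon_0,\ 4\kappa_3\mu^2/\delta\big\}.$$

Then $\tau\ge1$, and each of the two terms contributes at most $D_0/4$. ∎

We now return to the network (2) for arbitrary data, with $v$ and $\Omega$ as in (7).

**Theorem 2.** *Let $Q$ be symmetric positive semidefinite. There are constants $\kappa,\gamma>0$, depending only on $Q,A,C$, with the following property. For all $p,b,d$ and every nonempty closed box $X$, there is $c>0$ such that every trajectory of (2), from any initial state, satisfies the statements below.*

1. *For every $u^*\in\Omega$ and $t\ge0$,*
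$$\|u(t)-u^*-tv\|\le\kappa\|u(0)-u^*\|.$$
2. *The limit $\bar u=\lim_{t\to\infty}(u(t)-tv)$ exists, and $\bar u+tv\in\Omega$ for all large $t$.*
3. *Put $R=\operatorname{dist}(u(0),\Omega)$ and*
$$\mathcal E(t)=\operatorname{dist}(u(t),\Omega)+\|u(t)-\bar u-tv\|+\|\dot u(t)-v\|.$$
*Then*
$$\mathcal E(t)\le\kappa R\,e^{-\gamma(t-cR)^+}\qquad\forall t\ge0.\tag{17}$$

*Proof.* By (8), Lemmas 2–4 apply to $u(t)+e$ and the shifted problem, which has the same matrices. Part 1 is then part 1 of Lemma 3.

Write $D(t)=\operatorname{dist}(u(t),\Omega)$. Define $t_0=0$ and $t_{k+1}=t_k+T+c_0R2^{-k}$. Lemma 4 and induction give $D(t_k)\le R2^{-k}$. Summing the increments gives $t_k\le kT+2c_0R$.

Put $c=2c_0$ and $\gamma=(\ln2)/T$. For $t\ge0$, the integer $k=\lfloor(t-cR)^+/T\rfloor$ satisfies $t\ge t_k$. So (15) yields

$$D(t)\le\kappa R\,e^{-\gamma(t-cR)^+}.$$

Apply part 1 from the initial time $t$, with $u^*=\mathcal P_\Omega(u(t))$. For all $t'\ge t$ we obtain

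$$\|(u(t')-t'v)-(u(t)-tv)\|\le\kappa D(t).$$

Therefore $\bar u$ exists, and $\|u(t)-\bar u-tv\|\le\kappa D(t)$. The map $F+v$ is $\kappa$-Lipschitz and vanishes on $\Omega$, so also $\|\dot u(t)-v\|\le\kappa D(t)$. Thus $\mathcal E(t)\le\kappa D(t)$, which proves (17).

Finally, $\operatorname{dist}(\bar u+tv,\Omega)\to0$. Each inequality $a^Tu\le\alpha$ in a finite description of $\Omega$ has $a^Tv\le0$. If $a^Tv<0$, the inequality holds at $\bar u+tv$ for large $t$. If $a^Tv=0$, its violation at $\bar u+tv$ is constant and tends to zero, so there is no violation. This proves part 2. ∎

Theorems 1 and 2 together tell us how to read the network. Each of the following limits is approached at the rate (17).

- If (1) has a solution, then $u(t)$ tends to a KKT point. This contains [1, Theorem 2].
- If (1) is infeasible, then $(\dot y,\dot z/2)$ tends to the certificate $(\eta,\zeta)$.
- If $\xi=0$, which holds for instance when $X$ is bounded or $Q$ is positive definite, then $x(t)$ tends to a minimizer of $f$ among the points of least constraint violation.
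- If $\xi\ne0$, then $\dot x/2$ tends to $\xi$, a direction along which $f$ is unbounded below on $S$.

The exponential order cannot be improved. Two distinct solutions of a Lipschitz equation cannot approach each other faster than exponentially.

It remains to decide whether the delay $cR$ is needed. Let $F_0$ be the map $F$ for the homogeneous data $p=0$, $b=0$, $d=0$ and the box $\operatorname{rec}X$. By Lemma 1 with $\hat u=0$, its zero set is the cone

$$\Omega_0=W\times\{(y,z):\ y\in Y,\ A^Tz-C^Ty\in(\operatorname{rec}X)^\circ\}.$$

The next theorem is a dynamical counterpart of the criteria for global error bounds in affine variational inequalities (cf. [21]).

**Theorem 3.** *For any data in (1), the following alternative holds.*

1. *If $\Omega_0\subset\operatorname{rec}\Omega$, there is no delay. Every trajectory satisfies $\mathcal E(t)\le c'Re^{-\gamma't}$ for all $t\ge0$, where $c'$ depends on the data and $\gamma'>0$ depends only on $Q,A,C$.*
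2. *If $\Omega_0\not\subset\operatorname{rec}\Omega$, a linear delay occurs. There is $c'>0$ such that, for every $R\ge\operatorname{dist}(0,\Omega)$, some trajectory with $\operatorname{dist}(u(0),\Omega)=R$ satisfies*
$$\operatorname{dist}(u(t),\Omega)\ge R-c't\qquad\forall t\ge0.$$

*In the second case, the worst-case time needed to reach a fixed accuracy $\mathcal E\le\epsilon$ from distance $R$ is therefore $\Theta(R)$ as $R\to\infty$.*

*Proof.* Since $X$ is a box, $\mathcal P_X-\mathcal P_{\operatorname{rec}X}$ is bounded. Projections are Lipschitz, so $\beta=\sup_u\|F(u)-F_0(u)\|$ is finite. As before, write $D(t)=\operatorname{dist}(u(t),\Omega)$.

1) The map $F_0$ is positively homogeneous. Part 1 of Lemma 2 therefore gives $\operatorname{dist}(u,\Omega_0)\le\kappa\|F_0(u)\|$ for all $u$. Fix $\hat u\in\Omega$. Since $\hat u+\Omega_0\subset\Omega$,

$$\operatorname{dist}(u,\Omega)\le\kappa\|F(u)+v\|+c_1,\qquad c_1=\kappa(\beta+\|v\|)+\|\hat u\|.$$

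Combine this with (15) and (16) for the shifted problem, taking $u^*$ to be the equilibrium nearest to the initial state. We get

$$D(1+\tau)\le\kappa\big(D(0)\tau^{-1/4}+c_1\big)\qquad\forall\tau\ge1.$$

Hence there are $T'>0$, depending only on $Q,A,C$, and $c_2>0$ such that $D(t+T')\le D(t)/2$ whenever $D(t)\ge c_2$.

Let $k\ge0$ be the least integer with $D(kT')<c_2$. For $t\le kT'$, (15) gives $D(t)\le\kappa R2^{-t/T'}$. For $t\ge kT'$, Theorem 2 applied from time $kT'$ gives

$$D(t)\le\kappa e^{\gamma cc_2}R\,2^{-k}e^{-\gamma(t-kT')}.$$

Since $\mathcal E\le\kappa D$, the claim holds with $\gamma'=\min\{\gamma,(\ln2)/T'\}$.

2) Take $w\in\Omega_0\setminus\operatorname{rec}\Omega$. The continuous function $\theta\mapsto\operatorname{dist}(\theta w,\Omega)$ is unbounded on $[0,\infty)$, since otherwise $w\in\operatorname{rec}\Omega$. It therefore takes the value $R$ at some $\theta\ge0$. Start the network (2) at $u(0)=\theta w$.

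Let $V_0(t)$ be the function $V$ of the homogeneous problem, evaluated at $(u(t),\theta w)$. Since $\theta w\in\Omega_0$, (13) and (14) apply to it and give

$$\dot V_0=-\nabla_uV_0^TF_0(u)+\nabla_uV_0^T\big(F_0(u)-F(u)\big)\le\kappa\beta\sqrt{V_0}.$$

As $V_0(0)=0$, it follows that $\|u(t)-\theta w\|\le\sqrt{2V_0(t)}\le\kappa\beta t$. Hence $D(t)\ge R-\kappa\beta t$.

The matching upper bound on the time is (17). ∎

Both cases occur. Without constraints, $\Omega_0=\ker Q=\operatorname{rec}\Omega$. Example 1 below belongs to the second case.

## 4 Illustrative Examples

Both examples are computed exactly.

**Example 1.** Consider the infeasible LP problem

$$\text{minimize } x_2\qquad\text{subject to}\quad x_1+x_2=1,\quad x_1+x_2\le0,\quad x\in\mathbb R^2_+.$$

With $\sigma=x_1+x_2\ge0$, the violation $\frac12\sigma^2+(\sigma-1)^2$ is smallest at $\sigma=2/3$. Thus $\xi=0$, $\eta=2/3$ and $\zeta=1/3$, and

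$$v=\big(0,0,\tfrac23,\tfrac23\big),\qquad\Omega=\big\{\big(\tfrac23,0,y,y+\tfrac23\big):y\ge-\tfrac23\big\}.$$

By Theorem 2, from every initial state $x(t)$ tends exponentially to $(2/3,0)$, the best point of least violation. The velocities $\dot y$ and $\dot z$ tend exponentially to $2/3$.

Here $\Omega_0=\{(0,0,y,z):y\ge0,\ z\le y\}$, which is not contained in $\operatorname{rec}\Omega$. The delay predicted by Theorem 3 is visible directly. The trajectory starting at $(0,0,0,-\theta)$ is $(0,0,0,2t-\theta)$ for $0\le t\le\theta/2$.

**Example 2.** We show that the flow of (2) need not be nonexpansive in any norm. Let $r=0$, $Q=0$ and $X=Y=\mathbb R^2_+$, let $p$ and $d$ be arbitrary, and take

$$C=\begin{pmatrix}1&2\\2&1\end{pmatrix}.$$

The map from $(x,y)$ to the arguments of the two projections is a homeomorphism of $\mathbb R^4$. So for $i=1,2$ there is a nonempty open set on which both arguments have a positive $i$th coordinate and a negative other coordinate. Let $E_i$ be the orthogonal projector onto the $i$th axis. On this open set the Jacobian of $-F$ is

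$$J_i=\begin{pmatrix}2(E_i-I-E_iC)&-2E_i\\E_iC&E_i-I\end{pmatrix},\qquad\text{so}\qquad J_1+J_2=\begin{pmatrix}-2I-2C&-2I\\C&-I\end{pmatrix}.$$

Suppose that the flow were nonexpansive in some norm. Then $e^{tJ_1}$ and $e^{tJ_2}$ would have operator norm at most $1$ for small $t\ge0$. By the Lie product formula, the same would hold for $e^{t(J_1+J_2)}$. This is impossible, because $(2,-2,-1,1)^T$ is an eigenvector of $J_1+J_2$ with eigenvalue $1$.

Thus the hypothesis of nonexpansiveness used in [8, 13, 14] fails for (2). Since $r=0$, the example applies to Gao's network as well.

## 5 Concluding Remarks

The networks of Hu–Zhang and Gao need no modification to handle an arbitrary convex QP problem of the form (1). From any initial state they approach either a solution or a uniform motion that certifies that none exists. The matrices alone determine a guaranteed exponent. The inputs $p,b,d,X$ enter the estimate only through the set $\Omega$ and the delay, and the linear order of the delay is exact whenever $\Omega_0\not\subset\operatorname{rec}\Omega$.

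Our constants come from Hoffman's theorem and Gronwall's inequality, and we have not tried to optimize them. The proofs use the quadratic objective and the polyhedral constraints throughout. We leave open what remains true for nonlinear convex constraints and for discretizations of (2).
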